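# Minimax Stationarity Rates for Online Nonconvex Optimization under Inexact Bandit Feedback: A Phase Transition at Moment √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under bandit feedback every query is also a decision, so exploration has a cost. We determine this cost for smooth nonconvex losses observed through one inexact function value per round. The losses and the oracle are fixed before the run. The initial gap, the cumulative drift and the cumulative oracle error share a known budget, with drift and error measured in the uniform norm. For every dimension and every $\alpha\in[1,2]$, we find up to universal constants the minimax value of $\sum_t\mathbb E\|\nabla\Phi_t(u_t)\|^\alpha$, where the sum runs over all $T$ queried points. With the other parameters fixed, it grows as $T^{1-\alpha/2}$ for $\alpha<\sqrt2$, as $(T\log T)^{1-1/\sqrt2}$ for $\alpha=\sqrt2$, and as $T^{1/(2+\alpha)}$ for $\alpha>\sqrt2$. Hence the $T^{-1/2}$ accuracy that Robert and Bianchin prove for the mean gradient norm can be attained for every moment below $\sqrt2$, and for no moment from $\sqrt2$ on. For local regret ($\alpha=2$), their analysis gives $T^{1/2}$ and the optimum is $T^{1/4}$. The lower bounds hold for all randomized algorithms. They are attained by a direct-search method whose radius is set by rare random tests at several scales.

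## 1. Introduction

### 1.1. Motivation

Consider a sequence of smooth, possibly nonconvex losses $\Phi_t:\mathbb R^p\to\mathbb R$. At round $t$, an algorithm plays a point $u_t$ and observes one number $\tilde\Phi_t(u_t)$, which approximates $\Phi_t(u_t)$.

Robert and Bianchin [1] analyze a two-point direct-search method in this model. Suppose the gradients are $L$-Lipschitz, and let $V$ bound the sum of the initial gap, the cumulative drift and the cumulative oracle error. With the best constant probing radius, their analysis bounds the mean gradient norm over $T$ rounds by a multiple of

$$\varepsilon=\sqrt{pLV/T}.$$

If the gradients were typically of size $\varepsilon$, the local regret $\sum_t\|\nabla\Phi_t(u_t)\|^2$ would be of order $T\varepsilon^2=pLV$, independently of the horizon. The regret bounds of [1, Section 3.4] instead grow at least like $\sqrt T$. They leave room for long stretches in which the decisions are far from stationary. We ask whether such stretches can be avoided.

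The answer depends on which moment $\alpha$ of the gradient norm is counted. The following informal calculation, with $p=L=V=1$, locates the threshold. Creating a slope of size $s$ takes drift $s^2$, so the environment can do it $s^{-2}$ times. To keep its total cost below $R$, an algorithm must notice each such slope within $w=Rs^{2-\alpha}$ rounds.

Hiding the slope from all probes of radius $r$ takes oracle error $sr$ per round. Unless $r\gtrsim s/w$, hiding it for $w$ rounds is therefore cheaper than creating it. The algorithm must make a probe of radius $s/w$ every $w$ rounds, at total cost

$$\frac Tw\Big(\frac sw\Big)^\alpha=\frac{T}{R^{1+\alpha}}\;s^{\alpha^2-2}.$$

The sign of $\alpha^2-2$ decides whether small or large slopes are more expensive to monitor. The rest of the paper turns this calculation into matching upper and lower bounds.

### 1.2. Related works

Local regret was introduced by Hazan, Singh and Zhang [3]. Guan, Zhou and Liang [4] study it for unsmoothed losses with one oracle call per round. For bounded total drift, they obtain bounded regret from exact gradients and regret of order $\sqrt T$ from exact function values.

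The method of [1] adapts the stochastic three-point method [5] to drift and oracle errors. Its authors later analyzed a one-point variant with exact values [2]. Neither [1] nor [2] gives lower bounds, and [1] lists them as an open direction.

For a fixed loss with exact values, Xia and Yuan [6] show that the classical zeroth-order complexity is optimal in high dimension; see also [7]. Lower bounds for a fixed loss with uniformly bounded errors appear in [8, 9]. These works count queries and evaluate only the output. They do not capture the trade-off studied here, which arises because probes are charged and the error budget can be concentrated in time.

Several of our ingredients have precedents.

- Concealing a direction by flattening the oracle near the queries is the idea behind [8, 9].
- Resampling the loss over windows follows Besbes, Gur and Zeevi [10].
- Balancing exploration against detection delay is familiar from switching bandits [11].
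- Random checks at several scales are used in nonstationary learning [12, 13], and subsampling is used to dilute corruptions in [14].
- The map $u\mapsto u/\sqrt{1+\|u\|^2}$ in our hard losses is borrowed from [15].

To our knowledge, the rates and the threshold established below are new.

### 1.3. Statement of contributions

Throughout, the instance is fixed before the run and the algorithm knows the problem parameters.

First, we prove a lower bound for all randomized algorithms when all queries are charged (Theorem 3.3). It superposes hidden slopes at all scales, which is what yields the logarithm at $\alpha=\sqrt2$.

Second, we give a direct-search method that attains the bound (Theorem 4.1). For the single budget $V$, the bounds agree up to universal constants for all parameter values and all $\alpha\in[1,2]$. For example, with no bound imposed on the gradients, the minimax local regret is of order

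$$LV\min\big\{T,\ p+(pT)^{1/4}\big\}.$$

If the oracle error has its own budget $B\le V$, the bounds agree up to a factor $O(1+\log^2(V/B))$.

Third, we determine how far the two-point method of [1] can go (Proposition 5.4). With bounded gradients and the other parameters fixed, its local regret under the best prescribed schedule of radii is of order $T^{1/3}$. No algorithm improves this exponent if errors are budgeted only at the queried points, as in [1, Section 4.3].

### 1.4. Comparison with related methods

Table 1 compares local regret bounds. The regret in [1] counts only the even rounds, which omits the probes. Our lower bounds count every round, as in the definition of [3]. This is the relevant convention in feedback optimization, where probes are applied to the plant. Row 6 shows that the even-round bound of [1] can also be improved.

| | Method | Oracle | Rounds counted | Local regret |
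|---|---|---|---|---|
| 1 | Online gradient descent [4] | exact gradient | all | $O(1)$ |
| 2 | Two-point search, analysis of [1] | inexact value | even | $O(T^{1/2})$ |
| 3 | Two-point search, best schedule (**this work**) | inexact value | all | $\Theta(T^{1/3})$ |
| 4 | Algorithm 1 (**this work**) | inexact value | all | $O(T^{1/4})$ |
| 5 | Any algorithm (**this work**) | inexact value | all | $\Omega(T^{1/4})$ |
| 6 | Algorithm 1, retuned (**this work**) | inexact value | even | $O(\log T)$ |

*Table 1. Worst-case growth in $T$, with the dimension, smoothness constant, gradient bound and budget fixed.*

### 1.5. Paper organization and notation

Section 2 defines the problem. Section 3 proves the lower bounds, and Section 4 presents the method. Section 5 derives the minimax rates, and Section 6 concludes. Auxiliary lemmas are in Appendix A.

The letters $c$ and $C$ denote positive universal constants that may change from line to line. In particular, they do not depend on $\alpha$. We write $f\asymp g$ if $cg\le f\le Cg$, and $(z)_+=\max\{z,0\}$.

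## 2. Problem formulation

An *instance* is a sequence $(\Phi_t,\tilde\Phi_t)_{t=0}^T$ of pairs of continuous functions on $\mathbb R^p$, fixed before the run. An *algorithm* chooses each $u_t$, $0\le t<T$, as a measurable function of a random seed and of the observations $\tilde\Phi_s(u_s)$, $s<t$.

**Assumption 2.1 (Regularity of the losses).** Each $\Phi_t$ has an $L$-Lipschitz gradient and satisfies $\Phi_t\ge\Phi_{\rm low}$ and $\|\nabla\Phi_t\|\le G$. The value $G=\infty$ is allowed.

As in [1], define

$$d_t=\sup_u|\Phi_{t+1}(u)-\Phi_t(u)|,\qquad b_t=\sup_u|\tilde\Phi_t(u)-\Phi_t(u)|.$$

Set $D_T=\sum_{t<T}d_t$, $B_T=\sum_{t<T}b_t$ and $\Delta=\Phi_0(0)-\Phi_{\rm low}$.

**Assumption 2.2 (Budgets).** For given $0<B\le V$, we have $\Delta+D_T+B_T\le V$ and $B_T\le B$.

Up to constants, the guarantees of [1, Section 3] depend on these three quantities only through their sum. They correspond to the case $B=V$, in which the second condition is redundant.

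For $\alpha\in[1,2]$, define the regret of order $\alpha$ by

$$\mathcal R_\alpha=\sum_{t=0}^{T-1}\mathbb E\,\|\nabla\Phi_t(u_t)\|^\alpha .$$

**Problem 2.3 (Minimax stationarity).** Determine $\mathcal R^\star_\alpha$, the infimum over algorithms of the supremum of $\mathcal R_\alpha$ over instances satisfying Assumptions 2.1 and 2.2. The algorithm may depend on $p,T,L,G,V,B$ and $\alpha$.

The answer is expressed through

$$\varepsilon=\sqrt{pLV/T},\qquad \Gamma=\min\{G,\sqrt{LV}\},\qquad \kappa=B/V .$$

When $\varepsilon\le\Gamma$, we also define $J=\lfloor\log_4(\Gamma/\varepsilon)\rfloor$, the levels $\varepsilon_j=4^j\varepsilon$ for $0\le j\le J$, and

$$S=\sum_{j=0}^J4^{(\alpha^2-2)j},\qquad \omega_j=\frac{4^{(\alpha^2-2)j}}{S},\qquad K_\star=\frac{(\kappa^\alpha S)^{1/(2+\alpha)}}{\sqrt p}. \tag{2.1}$$

Replacing $\Phi_t(u)$ by $L\Phi_t(u/L)$, and likewise for the oracle, preserves gradient norms and turns $(L,V,B)$ into $(1,LV,LB)$. It leaves $\varepsilon$, $\Gamma$ and $\kappa$ unchanged. We therefore take $L=1$ in the constructions, the algorithm and the proofs. Then

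$$pV=T\varepsilon^2,\qquad \Gamma^2\le V.$$

The lower bound and the method use the same scales. Given $K\ge1$, level $j$ has a waiting time, a radius and a threshold:

$$w_j=Kp\,4^{(2-\alpha)j},\qquad r_j=\frac{\sqrt p\,\varepsilon_j}{w_j},\qquad \tau_j=\frac{\varepsilon_j^2}{w_j}. \tag{2.2}$$

Direct substitution, using $\alpha-(2-\alpha)(1+\alpha)=\alpha^2-2$, gives

$$\tau_j=\frac{r_j\varepsilon_j}{\sqrt p}=\frac{\varepsilon^{2-\alpha}\varepsilon_j^\alpha}{Kp},\qquad \frac{(\kappa r_j)^\alpha}{w_j}=\omega_jK\varepsilon^\alpha\Big(\frac{K_\star}{K}\Big)^{2+\alpha}. \tag{2.3}$$

## 3. Lower bounds for time-varying optimization

### 3.1. A family of hard losses

Let $\psi(u)=\|u\|^2/4$ for $\|u\|\le\Gamma$, and $\psi(u)=\Gamma\|u\|/2-\Gamma^2/4$ otherwise. Its gradient is half the projection onto the ball of radius $\Gamma$. Thus $\nabla\psi$ is $\frac12$-Lipschitz and

$$\|\nabla\psi(u)\|=\tfrac12m(u),\qquad m(u):=\min\{\|u\|,\Gamma\}.$$

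For a scale $s>0$ and a unit vector $\theta$, define the *tilt*

$$h_{s,\theta}(u)=\frac{a\,s\,\langle\theta,u\rangle}{\sqrt{1+\|u\|^2/s^2}},\qquad a=\frac1{40}.$$

It satisfies $|h_{s,\theta}(u)|\le as^2$ and $|h_{s,\theta}(u)|\le as|\langle\theta,u\rangle|$.

**Lemma 3.1 (Superposition of tilts).** *Let $\mathcal S\subset(0,\Gamma]$ be a finite subset of a geometric progression of ratio $4$. Let $\sigma=\max\mathcal S$, with $\sigma=0$ if $\mathcal S$ is empty. For any unit vectors $\theta_s$, the function $\Phi=\psi+\sum_{s\in\mathcal S}h_{s,\theta_s}$ has a $1$-Lipschitz gradient of norm at most $\Gamma$. Moreover,*

$$m(u)\le2\|\nabla\Phi(u)\|+\sigma,\qquad \|\nabla\Phi(u)\|\ge\frac{\sigma}{60}-\|u\|. \tag{3.1}$$

*Proof.* Put $z=u/s$ and $q=1+\|z\|^2$. Then

$$\nabla h_{s,\theta}(u)=asM\theta,\qquad M=q^{-1/2}\big(I-zz^\top/q\big), \tag{3.2}$$

and the eigenvalues of $M$ lie in $[q^{-3/2},1]$. Differentiating again,

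$$\nabla^2h_{s,\theta}(u)=3aq^{-5/2}\langle\theta,z\rangle zz^\top-aq^{-3/2}\big(\theta z^\top+z\theta^\top+\langle\theta,z\rangle I\big).$$

This matrix has norm at most $6a\|z\|q^{-3/2}\le6a\min\{\|z\|,\|z\|^{-2}\}$. Summing over $s\in\mathcal S$ gives at most $6a(\frac43+\frac{16}{15})<\frac12$. Hence $\nabla\Phi$ is $1$-Lipschitz.

The gradients of the tilts have total norm at most $\frac43a\sigma$. This gives $\|\nabla\Phi\|\le\Gamma$ and the first inequality in (3.1). Finally, $\|\nabla\Phi(0)\|\ge a\sigma(1-\frac13)=\sigma/60$, and the second inequality follows by smoothness. ∎

### 3.2. The cost of learning directions

We begin with a baseline that needs no oracle error. It uses the standard fact that one value gives one linear measurement of an unknown direction; see, for example, [7].

**Proposition 3.2 (Baseline).** *For all parameter values, $\mathcal R_\alpha^\star\ge cT\min\{\varepsilon,\Gamma\}^\alpha$. The hard instances have an exact oracle.*

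*Proof.* Let $s=\min\{\varepsilon,\Gamma\}$. Divide the rounds into windows of length $p$, the last one possibly shorter. In each window let $\Phi_t=\tilde\Phi_t=\psi+h_{s,\theta}$, with a fresh $\theta$ uniform on the unit sphere. Set $\Phi_T=\Phi_{T-1}$. Then

$$\Delta+D_T\le as^2+2as^2T/p\le3aV,$$

so both assumptions hold.

Fix a window, the seed and the earlier directions. Choose orthonormal vectors $e_1,e_2,\dots$ successively, so that $e_1,\dots,e_i$ span a space containing the first $i$ queries of the window. The numbers $\langle\theta,e_1\rangle,\dots,\langle\theta,e_i\rangle$ determine the first $i$ observations, and hence the next query $u$.

Let $\theta^\perp$ be the component of $\theta$ orthogonal to $e_1,\dots,e_i$. By induction and rotational invariance, given those numbers, $\theta^\perp$ is uniform on a centered sphere in the orthogonal complement. Revealing the next coordinate removes on average a fraction $1/(p-i)$ of its squared norm. Therefore

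$$\mathbb E\|\theta^\perp\|\ge\mathbb E\|\theta^\perp\|^2=1-i/p.$$

If $\|u\|>s$, then $\|\nabla\Phi_t(u)\|\ge s/2-as$. If $\|u\|\le s$, then (3.2) and the symmetry $\theta^\perp\mapsto-\theta^\perp$ show that the conditional mean of $\|\nabla\Phi_t(u)\|$ is at least $2^{-3/2}as\|\theta^\perp\|$. Together these give

$$\mathbb E\|\nabla\Phi_t(u)\|\ge\frac s{120}\Big(1-\frac ip\Big).$$

The average over each window is at least $s/240$. Jensen's inequality gives $\mathcal R_\alpha\ge T(s/240)^\alpha$ on average over the instance. ∎

### 3.3. The cost of detecting hidden slopes

**Theorem 3.3 (Lower bound under drift and oracle error).** *If $\varepsilon\le\Gamma$, then $\mathcal R_\alpha^\star\ge cK_\star T\varepsilon^\alpha$ for every $\alpha\in[1,2]$.*

*Proof.* Set $K=K_\star/16$ and $\bar R=KT\varepsilon^\alpha$. If $K<120$, the claim follows from Proposition 3.2. Assume $K\ge120$, and use the scales (2.2).

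*Step 1: parameters.* Since $S\ge1$, we have $K_\star\le S$. For $\alpha\le5/4$ we would have $S<3$, so necessarily $\alpha>5/4$. The radii $\rho_j:=\kappa r_j$ therefore satisfy

$$\rho_{j+1}/\rho_j=4^{\alpha-1}\ge\sqrt2,\qquad \rho_j\le\varepsilon_j/120 . \tag{3.3}$$

Because $\alpha^2-2\le\alpha$, we have $K\le S/16\le4^{\alpha J}$. Hence $w_j\le p\,16^J\le p\Gamma^2/\varepsilon^2\le T$. Let $W_j=\lceil w_j\rceil$ and $N_j=\lfloor T/W_j\rfloor$. Then

$$\frac{T}{4w_j}\le\frac{T}{2W_j}\le N_j\le\frac T{w_j}. \tag{3.4}$$

Finally, let $\pi_j=K\omega_j4^{-\alpha j}$. Using $\alpha^2-2\le\alpha$ again,

$$\pi_j\le K/S\le\tfrac12,\qquad \pi_j\varepsilon_j^\alpha=\omega_jK\varepsilon^\alpha. \tag{3.5}$$

*Step 2: a random instance.* For each level $j$, take a family $\mathcal W_j$ of $N_j$ disjoint windows in $\{0,\dots,T-1\}$, each of $W_j$ consecutive rounds. Windows of different levels are treated as distinct objects, and $j(I)$ denotes the level of $I$.

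For every window $I$, independently draw a switch $X_I\sim\mathrm{Bernoulli}(\pi_{j(I)})$ and a uniform unit vector $\theta_I$. Write $h_I=h_{\varepsilon_{j(I)},\theta_I}$, and define

$$\Phi_t=\psi+\sum_{I\ni t}X_Ih_I,\qquad \tilde\Phi_t=\psi+\sum_{I\ni t}X_I\,\mathrm{sign}(h_I)\big(|h_I|-a\kappa\tau_{j(I)}\big)_+ .$$

Let $Z=\sum_IX_I\varepsilon_{j(I)}^2$. By Lemma 3.1, Assumption 2.1 holds with $\Phi_{\rm low}=-aZ$. Each active tilt is switched on and off at most once, and $W_j\tau_j\le2\varepsilon_j^2$. Thus

$$\Delta\le aZ,\qquad D_T\le2aZ,\qquad B_T\le2a\kappa Z.$$

Assumption 2.2 therefore holds on the event $\mathcal V=\{Z\le8V\}$.

By (2.3), (3.4) and (3.5),

$$\mathbb EZ\le T\sum_j\pi_j\tau_j=T\varepsilon^2/p=V.$$

Define $\mathcal V_I=\{Z-X_I\varepsilon_{j(I)}^2\le7V\}$. This event does not depend on $(X_I,\theta_I)$. It is contained in $\mathcal V$ because $\varepsilon_j^2\le V$. By Markov's inequality, it has probability at least $6/7$.

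*Step 3: limited exploration.* Fix an algorithm with worst-case regret $R$. We may assume $R\le\bar R$, since otherwise there is nothing to prove. Averaging over the instance and the seed,

$$\mathbb E\Big[\mathbf 1_{\mathcal V}\sum_t\|\nabla\Phi_t(u_t)\|^\alpha\Big]\le R. \tag{3.6}$$

Let $\sigma_t$ be the largest scale active at round $t$, or zero if there is none. By (3.5), $\mathbb E\sigma_t^\alpha\le K\varepsilon^\alpha$. By (3.1), $m(u_t)^\alpha\le8\|\nabla\Phi_t(u_t)\|^\alpha+2\sigma_t^\alpha$. Hence

$$\mathbb E\Big[\mathbf 1_{\mathcal V}\sum_tm(u_t)^\alpha\Big]\le10\bar R. \tag{3.7}$$

*Step 4: most windows are never examined.* Let $\lambda(u,\theta)=\max\{\|u\|,\sqrt p\,|\langle\theta,u\rangle|\}$. For $I\in\mathcal W_j$, define

$$H_I=\{\lambda(u_t,\theta_I)\le\rho_j\ \text{ for all }t\in I\}.$$

If $\lambda(u,\theta_I)\le\rho_j$, then $|h_I(u)|\le a\varepsilon_j\rho_j/\sqrt p=a\kappa\tau_j$. In that case window $I$ contributes nothing to the observation at $u$.

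Fix all randomness except $X_I$, and compare the runs with $X_I=0$ and $X_I=1$. Their queries coincide up to and including the first $t\in I$ with $\lambda(u_t,\theta_I)>\rho_j$. If there is no such $t$, they coincide through the end of $I$. Thus the indicator of $H_I$ does not depend on $X_I$.

Let $f_j(u)=\mathbb P(\lambda(u,\theta)>\rho_j)$ for a uniform unit vector $\theta$. When $X_I=0$, the run does not depend on $\theta_I$. A union bound and $\pi_j\le\frac12$ then give

$$\mathbb P(H_I^c\cap\mathcal V_I)=\mathbb P(H_I^c\cap\mathcal V_I\mid X_I=0)\le2\,\mathbb E\Big[\mathbf 1_{\mathcal V}\sum_{t\in I}f_j(u_t)\Big]. \tag{3.8}$$

Since $\mathbb E\,p\langle\theta,u\rangle^2=\|u\|^2$, we have $\mathbb E\lambda(u,\theta)^\alpha\le2\|u\|^\alpha$. By (3.3), the radii $\rho_j$ increase geometrically and are at most $\Gamma$. Consequently,

$$\sum_j\rho_j^\alpha f_j(u)\le4\,\mathbb E\min\{\lambda(u,\theta),\Gamma\}^\alpha\le8\,m(u)^\alpha .$$

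Combining this with (3.7) and (3.8) yields

$$\sum_j\rho_j^\alpha\sum_{I\in\mathcal W_j}\mathbb P(H_I^c\cap\mathcal V_I)\le160\bar R.$$

On the other hand, (2.3) and (3.4) give

$$\rho_j^\alpha=16^{2+\alpha}\,\frac{\omega_jw_j\bar R}{T}\ge1024\,\frac{\omega_j\bar R}{N_j}.$$

Since $\sum_j\omega_j=1$, we conclude that

$$\sum_j\frac{\omega_j}{N_j}\sum_{I\in\mathcal W_j}\mathbb P(H_I\cap\mathcal V_I)\ge\frac67-\frac{160}{1024}\ge\frac12. \tag{3.9}$$

*Step 5: the regret in unexamined windows.* Suppose that $X_I=1$ and $H_I$ holds for some $I\ni t$. Then $\|u_t\|\le\sigma_t/120$ by (3.3), so $\|\nabla\Phi_t(u_t)\|\ge\sigma_t/120$ by (3.1). The $\alpha$-th powers of the active scales sum to at most $\frac43\sigma_t^\alpha$. Hence, at every round,

$$\|\nabla\Phi_t(u_t)\|^\alpha\ge c\sum_{I\ni t}X_I\mathbf 1_{H_I}\varepsilon_{j(I)}^\alpha .$$

Insert this into (3.6). Since $\mathcal V_I\subset\mathcal V$ and $X_I$ is independent of $H_I\cap\mathcal V_I$,

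$$R\ge c\sum_jW_j\pi_j\varepsilon_j^\alpha\sum_{I\in\mathcal W_j}\mathbb P(H_I\cap\mathcal V_I).$$

By (3.4) and (3.5), $W_j\pi_j\varepsilon_j^\alpha\ge\omega_j\bar R/(2N_j)$. Now (3.9) gives $R\ge c\bar R$. ∎

The proof makes all levels compete for the single exploration budget (3.7). This is why the bound involves the sum $S$ and not only its largest term. The distinction matters at $\alpha=\sqrt2$, where all $J+1$ terms are equal.

## 4. Direct search with sparse multiscale tests

### 4.1. Method description

Algorithm 1 keeps a current point $x$. A *comparison at radius $\delta$* takes two rounds. It plays $x$ and then $x+\delta v$, where $v$ is a fresh uniform vector in the unit ball. Its result $z$ is the second observation minus the first.

Each epoch has a watch phase, which selects a radius, and a search phase, which applies the accept–reject step of [1] at that radius. Let $\ell=\lfloor\log_2(V/B)\rfloor$. In the main case $B=V$ we have $\ell=0$, and each test is a single comparison.

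> **Algorithm 1: Direct search with sparse multiscale tests** (for $L=1$)
>
> **Require:** $K\ge9$ such that the scales (2.2) satisfy $\sum_{j=0}^J1/w_j\le1$.
>
> Set $x\leftarrow0$. While at least $n=2p(\ell+2)$ rounds remain, run the following epoch.
>
> 1. Set $\sigma\leftarrow0$.
> 2. **Watch phase.** Do the following in each of $p$ consecutive slots of $2(\ell+1)$ rounds.
>    - Select level $j$ with probability $1/w_j$, and no level with the remaining probability.
>    - If $j$ is selected, test it. For $i=0,\dots,\ell$, make a comparison at radius $\delta=2^{i-\ell}r_j$.
>    - If $i<\ell$ and $|z|<8\delta^2$, abandon the test.
>    - If $i=\ell$ and $|z|\ge\tau_j$, raise an *alarm* and set $\sigma\leftarrow\max\{\sigma,\varepsilon_j\}$.
>    - Play $x$ in all unused rounds of the slot.
> 3. **Search phase.** Set $\delta=\sigma/(256\sqrt p)$. Repeat $p$ times: make a comparison at radius $\delta$, and set $x\leftarrow x+\delta v$ if $z\le0$.
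>
> Play $x$ in the remaining rounds.

A given level is tested rarely, so its probes cost little. The tests occur at random times, so an instance fixed in advance must spend its error budget on many slots to suppress them.

### 4.2. Stationarity guarantees

**Theorem 4.1 (Guarantees of Algorithm 1).** *Suppose that Assumptions 2.1 and 2.2 hold, $\alpha\in[1,2]$ and $\varepsilon\le\Gamma$. Then Algorithm 1 satisfies*

$$\mathcal R_\alpha\le CKT\varepsilon^\alpha\Big[\ell+1+\Big(\frac{K_\star}{K}\Big)^{2+\alpha}\Big].$$

*The even rounds contribute at most $C(\ell+1)KT\varepsilon^\alpha$.*

*Proof.* Fix an epoch and condition on the history before it. Expectations are conditional on this history until Step 4. We use the following notation.

- The epoch starts at round $t_0$ from the point $x$, and $\gamma=\|\nabla\Phi_{t_0}(x)\|$.
- The number $A$ is the sum of $d_t+2^\ell b_t$ over the epoch, and $A_k$ is the same sum over slot $k$. These numbers are deterministic.
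- The variable $Y\ge0$ is the total gain of the search phase, as defined in Lemma A.1.

By Lemmas A.1 and A.2, $\gamma\le2\Gamma$. By Lemma A.2, gradients change by at most $\sqrt{8A}$ during the epoch. In particular, $\|\nabla\Phi_t(x)\|\le\bar\gamma:=\gamma+\sqrt{8A}$ throughout it.

*Step 1: one comparison.* Consider a comparison of the watch phase at rounds $t,t+1$, and let $g=\nabla\Phi_{t+1}(x)$. By smoothness,

$$z=z_0+\frac{\delta\|g\|}{\sqrt p}\,\xi+\zeta,\qquad |z_0|\le d_t+b_t,\qquad|\zeta|\le\frac{\delta^2}2+b_{t+1}. \tag{4.1}$$

Here $z_0=\Phi_{t+1}(x)-\tilde\Phi_t(x)$ does not depend on $v$, and $\xi$ has the law described in Lemma A.3.

Since $r_i^2=p\tau_i/w_i\le\tau_i$, an alarm at level $i$ in slot $k$ requires the last comparison of the test to satisfy

$$\frac{A_k}{\tau_i}+\frac{\bar\gamma|\xi|}{\varepsilon_i}\ge\frac12. \tag{4.2}$$

*Step 2: a large gradient forces expenditure or descent.* We claim that

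$$\gamma^\alpha\le CQ,\qquad Q:=\varepsilon^\alpha+K\varepsilon^{\alpha-2}(A+\mathbb EY). \tag{4.3}$$

This is clear if $\gamma<8\varepsilon$. Otherwise choose $j$ with $8\varepsilon_j\le\gamma<32\varepsilon_j$. Then $j\le J$, because $\gamma\le2\Gamma$. Put $\mu=p/w_j\le1/9$. By (2.3), $\mu\varepsilon_j^2=p\tau_j=\varepsilon^{2-\alpha}\varepsilon_j^\alpha/K$, so it suffices to prove

$$p\tau_j\le A+2^{11}\,\mathbb EY .$$

We may assume $A\le p\tau_j$. Then $\sqrt{8A}\le\varepsilon_j$, so $\|g\|\ge7\varepsilon_j$ in (4.1) and $\bar\gamma\le33\varepsilon_j$.

We first bound the probability of an alarm at level $j$ from below. By (4.1) and Lemma A.3, for any threshold $y>0$,

$$\mathbb P(|z|<y)\le\frac{\sqrt p\,(y+\delta^2/2+b_{t+1})}{7\varepsilon_j\delta}.$$

Summing over its comparisons, a test of level $j$ in slot $k$ fails to raise an alarm with probability at most

$$\frac{\sqrt p}{7\varepsilon_j}\Big(9r_j+\frac{\tau_j+A_k}{r_j}\Big)=\frac17\Big(9\mu+1+\frac{A_k}{\tau_j}\Big)\le\frac17\Big(2+\frac{A_k}{\tau_j}\Big).$$

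Each slot selects level $j$ with probability $1/w_j$, and $\sum_kA_k\le p\tau_j$. The probabilities of a level-$j$ alarm in the $p$ slots therefore sum to at least $4\mu/7$. The slots are independent, because $x$ does not move and the instance is fixed. So some slot raises such an alarm with probability at least $1-e^{-4\mu/7}\ge\mu/2$.

Next we bound the probability of an alarm at a level $i\ge j+5$. By (4.2), Markov's inequality and $w_i\ge w_j$, it is at most

$$\sum_{i\ge j+5}\frac1{w_i}\Big(\frac{2A}{\tau_i}+66p\,4^{j-i}\Big)\le\mu\sum_{i\ge j+5}\big(2\cdot16^{j-i}+66\cdot4^{j-i}\big)\le\frac\mu4 .$$

Thus $\varepsilon_j\le\sigma\le256\varepsilon_j$ with probability at least $\mu/4$.

Condition on such an outcome of the watch phase. The search radius then satisfies $\varepsilon_j/256\le\delta\sqrt p\le\varepsilon_j$. By Lemma A.4, every search iterate is within expected distance $2\varepsilon_j$ of $x$. Its expected gradient norm is therefore at least $5\varepsilon_j$. By smoothness and Lemma A.3, each of the $p$ search iterations has expected gain at least

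$$\frac{5\delta\varepsilon_j}{4\sqrt p}-\frac{\delta^2}2\ge\frac{3\delta\varepsilon_j}{4\sqrt p}\ge\frac{3\varepsilon_j^2}{1024\,p}.$$

Since $Y\ge0$ on all other outcomes,

$$\mathbb EY\ge\frac\mu4\cdot\frac{3\varepsilon_j^2}{1024}\ge2^{-11}p\tau_j.$$

This proves (4.3).

*Step 3: the cost of the queries.* Since $A^{\alpha/2}\le\varepsilon^\alpha+\varepsilon^{\alpha-2}A$, inequality (4.3) also gives $\bar\gamma^\alpha\le CQ$. Every query of the epoch satisfies

$$\|\nabla\Phi_t(u_t)\|^\alpha\le2\bar\gamma^\alpha+2\|u_t-x\|^\alpha .$$

Three kinds of queries can differ from $x$.

(a) *The first probe of a test.* We have $2^{-\ell}\le2\kappa$. By (2.3), the expected value of $\|u_t-x\|^\alpha$ per slot is at most

$$\sum_j\frac{(2\kappa r_j)^\alpha}{w_j}\le4K\varepsilon^\alpha\Big(\frac{K_\star}K\Big)^{2+\alpha}. \tag{4.4}$$

(b) *A later probe of a test.* A probe of radius $2\delta$ is made only if the preceding comparison gave

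$$8\delta^2\le|z|\le A+\delta\bar\gamma+\delta^2/2.$$

This implies $7\delta^2\le A+\bar\gamma^2/2\le\bar\gamma^2$. Hence $\|u_t-x\|\le2\delta\le\bar\gamma$.

(c) *A query of the search phase.* Lemma A.4 gives $\mathbb E[\|u_t-x\|^2\mid\sigma]\le9p\delta^2\le\sigma^2$, so $\mathbb E\|u_t-x\|^\alpha\le\mathbb E\sigma^\alpha$. By (4.2), an alarm at level $i$ in slot $k$ requires $\tau_i\le4A_k$ or $\varepsilon_i\le4\bar\gamma|\xi|$. In either case, by (2.3),

$$\varepsilon_i^\alpha\le U_k:=4Kp\,\varepsilon^{\alpha-2}A_k+(4\bar\gamma|\xi|)^\alpha .$$

The law of $U_k$ does not depend on $i$. Using $1/w_i\le1/p$ and summing a geometric series,

$$\mathbb E\sigma^\alpha\le\frac1p\sum_{k=1}^p\sum_i\varepsilon_i^\alpha\,\mathbb P(\varepsilon_i^\alpha\le U_k)\le\frac4{3p}\sum_{k=1}^p\mathbb EU_k\le CQ .$$

Apart from the terms (4.4), the expected regret of the epoch is thus at most $CnQ$.

*Step 4: summation.* Over all epochs, $\sum A\le D_T+2^\ell B\le2V$, and $\sum Y\le2V$ by Lemma A.1. Since $nV=2(\ell+2)T\varepsilon^2$,

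$$n\sum\mathbb EQ\le T\varepsilon^\alpha+4nKV\varepsilon^{\alpha-2}\le C(\ell+1)KT\varepsilon^\alpha .$$

Fewer than $n$ rounds remain after the last epoch. By Lemmas A.1 and A.2, each costs at most $(2\Gamma)^\alpha\le4V\varepsilon^{\alpha-2}$, so their total obeys the same bound. Finally, (4.4) is incurred at most $T$ times, and only at odd rounds. ∎

The parameter $K$ sets the trade-off. Increasing it makes the tests rarer and their radii smaller. This lowers their cost, but lengthens the time for which a slope goes unnoticed.

## 5. Regret analysis

### 5.1. Minimax rates

**Theorem 5.1 (Minimax regret).** *Let $p,T\ge1$, $L>0$, $G\in(0,\infty]$, $0<B\le V$ and $\alpha\in[1,2]$. If $\varepsilon>\Gamma$, then $\mathcal R_\alpha^\star\asymp T\Gamma^\alpha$. If $\varepsilon\le\Gamma$, then*

$$c\,(1+K_\star)\,T\varepsilon^\alpha\ \le\ \mathcal R_\alpha^\star\ \le\ C\Big(1+\log\frac VB\Big)^2(1+K_\star)\,T\varepsilon^\alpha .$$

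*In particular, for $B=V$ and $\varepsilon\le\Gamma$,*

$$\mathcal R_\alpha^\star\asymp T\varepsilon^\alpha\Bigg[1+\frac1{\sqrt p}\Bigg(\sum_{j=0}^J4^{(\alpha^2-2)j}\Bigg)^{1/(2+\alpha)}\Bigg].$$

*Proof.* The lower bounds are Proposition 3.2 and Theorem 3.3. If $\varepsilon>\Gamma$, always play the origin. Lemma A.2 gives $\|\nabla\Phi_t(0)\|^2\le\min\{G^2,2V\}\le2\Gamma^2$.

If $\varepsilon\le\Gamma$, run Algorithm 1 with

$$K=\max\{9,K_\star,K_0\},\qquad K_0=\frac1p\sum_{j=0}^J4^{-(2-\alpha)j}.$$

This choice is admissible, since $\sum_j1/w_j=K_0/K$. By Theorem 4.1, it remains to show that $K_0\le C(1+\ell+K_\star)$.

For $\alpha\le3/2$, we have $K_0\le2$. For $\alpha>3/2$, we have $S\ge4^{J/4}$. Since $\kappa\ge2^{-\ell-1}$,

$$\sqrt p\,K_\star\ge\kappa^{1/2}S^{1/4}\ge2^{(J-4\ell-4)/8}\ge\frac{J-4\ell-4}8 .$$

Hence $K_0\le(J+1)/p\le4\ell+5+8K_\star$. ∎

**Corollary 5.2 (Phase transition).** *Fix $p,L,G,V$ and $\alpha\in[1,2]$, and let $B=V$. As $T\to\infty$,*

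$$\mathcal R_\alpha^\star=\begin{cases}\Theta\big(T^{1-\alpha/2}\big),&\alpha<\sqrt2,\\[2pt] \Theta\big((T\log T)^{1-1/\sqrt2}\big),&\alpha=\sqrt2,\\[2pt] \Theta\big(T^{1/(2+\alpha)}\big),&\alpha>\sqrt2,\end{cases}$$

*with constants depending on the fixed parameters.*

*Proof.* Here $4^J=\Theta(\sqrt T)$. In the three cases, $S$ is therefore of order $1$, $\log T$ and $T^{(\alpha^2-2)/2}$. Apply Theorem 5.1 with the identities

$$1-\frac\alpha2+\frac{\alpha^2-2}{2(2+\alpha)}=\frac1{2+\alpha},\qquad\frac1{2+\sqrt2}=1-\frac1{\sqrt2}.\qquad∎$$

Thus the accuracy $(\mathcal R_\alpha/T)^{1/\alpha}=O(T^{-1/2})$ is attainable exactly when $\alpha<\sqrt2$.

The polynomial loss above the threshold is due to the oracle error. Indeed, $S\le\frac43T^{\alpha/2}$, so the choice $B=V/\sqrt T$ gives $K_\star\le2$ for all $\alpha\in[1,2]$.

**Corollary 5.3 (Local regret).** *For $B=V$ and all values of the other parameters,*

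$$\mathcal R_2^\star\asymp\min\Big\{T\Gamma^2,\ pLV+\big(p\,\Gamma^2L^3V^3\,T\big)^{1/4}\Big\}.$$

*Moreover, there is an algorithm that satisfies, under Assumptions 2.1 and 2.2,*

$$\sum_{t<T,\ t\text{ even}}\mathbb E\|\nabla\Phi_t(u_t)\|^2\le CLV(p+\log T).$$

*Proof.* If $\varepsilon>\Gamma$, then $T\Gamma^2<pLV$. The first claim is then Theorem 5.1, and the second follows by playing the origin.

Otherwise $S\asymp\Gamma^2/\varepsilon^2$, so $K_\star T\varepsilon^2\asymp(p\Gamma^2L^3V^3T)^{1/4}$. Both this quantity and $T\varepsilon^2=pLV$ are at most $CT\Gamma^2$, which proves the first claim. For the second, apply Theorem 4.1 with $\ell=0$ and $K=\max\{9,(J+1)/p\}$, and use $J\le\log_4\sqrt T$. ∎

### 5.2. Prescribed radii and pointwise errors

The two-point method of [1], started at the origin, consists of search iterations only. It uses directions $v_t\sim\mathcal N(0,I_p/p)$ and a deterministic schedule of radii $\delta_t$. In the control application of [1], the error is measured only at the queried points:

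$$B_T^{\rm pt}=\sum_{t<T}\mathbb E\,|\tilde\Phi_t(u_t)-\Phi_t(u_t)|\le B_T .$$

Call an instance *pointwise admissible* for an algorithm if it satisfies Assumption 2.1 and $\Delta+D_T+B_T^{\rm pt}\le V$.

**Proposition 5.4 (Limits of the two-point method).** *Let $T$ be even, $\alpha\in[1,2]$ and $\varepsilon\le G\le\sqrt{LV}$. Define*

$$P=T^{1/(1+\alpha)}\big(pLVG^{\alpha-1}\big)^{\alpha/(1+\alpha)}.$$

1. *With a suitable constant radius, the two-point method has $\mathcal R_\alpha\le CP$ on every pointwise admissible instance.*
2. *Every algorithm has $\mathcal R_\alpha\ge c\,p^{-\alpha/(2+2\alpha)}P$ on some pointwise admissible instance.*
3. *For every deterministic schedule, the two-point method has $\mathcal R_\alpha\ge cG^\alpha T^{1/(1+\alpha)}$ on some instance with an exact oracle that satisfies Assumptions 2.1 and 2.2.*

*Proof.* Note that $\Gamma=G$ and $P\le TG^\alpha$.

*Part 1.* Let $s=(P/T)^{1/\alpha}$ and $\delta=s/\sqrt p$. For even $t$, let $g_t=\nabla\Phi_t(u_t)$, and let $Y_t$ be the gain from Lemma A.1. Smoothness gives

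$$\mathbb E[Y_t\mid u_t]\ge\frac{\delta\|g_t\|}{\sqrt{2\pi p}}-\frac{\delta^2}2.$$

The right-hand side is at least $s\|g_t\|/(7p)$ when $\|g_t\|\ge2s$. Since $Y_t\ge0$, it follows that

$$\|g_t\|^\alpha\le(2s)^\alpha+\frac{7pG^{\alpha-1}}s\,\mathbb E[Y_t\mid u_t].$$

By Lemma A.2, the gradient norm at round $t+1$ is at most $\|g_t\|+\delta\|v_t\|+\eta_t$, where $\eta_t=\min\{\sqrt{8d_t},2G\}$. Also, $\eta_t^\alpha\le s^\alpha+16G^{\alpha-1}d_t/s$. Lemma A.1 gives $\sum_t\mathbb EY_t\le2V$. Therefore

$$\mathcal R_\alpha\le C\Big(Ts^\alpha+\frac{pVG^{\alpha-1}}s\Big)\le CP.$$

*Part 2.* Let $R=T\bar r^\alpha$ be the supremum of the regret over pointwise admissible instances. It is positive by Proposition 3.2. We may assume $\bar r\le aG/8$, since otherwise $R\ge cTG^\alpha$. On the instance $\Phi_t=\tilde\Phi_t=\psi$, Jensen's inequality gives

$$\sum_t\mathbb E\,m(u_t)\le2T\bar r. \tag{5.1}$$

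Let $W=\min\{T,\lceil\sqrt p\,V/(G\bar r)\rceil\}$. By (5.1), some window $I$ of $W$ consecutive rounds satisfies $\sum_{t\in I}\mathbb E\,m(u_t)\le4W\bar r$.

Add $h_{G,\theta}$ to the losses in $I$, and keep the oracle equal to $\psi$. The law of the queries does not change. Averaged over a uniform $\theta$, the value $|h_{G,\theta}(u)|$ is at most $aGm(u)/\sqrt p$. Hence, for some $\theta$,

$$B_T^{\rm pt}\le4aGW\bar r/\sqrt p\le8aV,$$

where we used $\sqrt p\,V/(G\bar r)\ge1$. Since $\Delta+D_T\le3aG^2\le3aV$, this instance is pointwise admissible.

For $t\in I$, smoothness gives $\|\nabla\Phi_t(u)\|\ge aG-m(u)$. The mean gradient norm over $I$ is thus at least $aG/2$, and $R\ge W(aG/2)^\alpha$. If $W=T$, the claim follows. Otherwise we obtain $T\bar r^{1+\alpha}\ge c\sqrt p\,VG^{\alpha-1}$, which is again the claim.

*Part 3.* Let $R=T\bar r^\alpha$ now be the worst-case regret over the instances in the statement. On $\Phi_t=\tilde\Phi_t=\psi$, the current point of the method stays at the origin. Moreover,

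$$\mathbb E\,m(\delta_tv_t)\ge\min\{\delta_t,G\}\,\mathbb E\min\{\|v_t\|,1\}\ge c\min\{\delta_t,G\}.$$

By (5.1), the mean of $\min\{\delta_t,G\}$ over the $T/2$ iterations is at most $C_1\bar r$, for a universal constant $C_1$.

Let $W=\min\{T/2,\lfloor aG/(4C_1\bar r)\rfloor\}$. If $W=0$, then $\bar r\ge cG$ and the claim follows. Otherwise, some block of $W$ consecutive iterations has $\sum\min\{\delta_t,G\}\le aG/2$, and hence $\sum\delta_t\le aG/2$.

Add a tilt $h_{G,\theta}$ to both the loss and the oracle during this block. Throughout the block $\mathbb E\|u_t\|\le aG/2$, so $R\ge2W(aG/2)^\alpha$. Thus either $R\ge cTG^\alpha$ or $T\bar r^{1+\alpha}\ge cG^{1+\alpha}$. Both imply the claim. ∎

For $\alpha=2$ and fixed $p,L,G,V$ with $G^2\le LV$, the best prescribed schedule gives regret $\Theta(T^{1/3})$. The same order holds for any finite $G$, by enlarging $V$ in Part 1 and reducing $G$ in Parts 2 and 3. This order is optimal under the pointwise budget. Under the uniform budget it is suboptimal, since Algorithm 1 attains $T^{1/4}$. We do not claim that the oracle in Part 2 is generated by a contractive plant.

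## 6. Conclusions

We determined the minimax regret of every order $\alpha\in[1,2]$ for smooth time-varying losses under inexact bandit feedback. The result holds up to universal constants when the instance is fixed in advance, all queries are charged, and the initial gap, drift and uniform oracle error share a known budget.

The accuracy obtained in [1] for the mean gradient norm is optimal, and its $T^{-1/2}$ decay extends precisely to the moments below $\sqrt2$. The local regret can be lowered from $T^{1/2}$ to $T^{1/4}$, and no further.

Three questions remain open: whether the same rates are attainable without knowing $V$, what the exact logarithmic factors are when $B\ll V$, and what the rates are for a fixed loss with an inexact oracle.

## Appendix A. Auxiliary results

As before, $L=1$.

### A.1. Descent and drift

A *search iteration* at rounds $t,t+1$ plays $x$ and then $x+\delta v$. It moves to $x+\delta v$ if the second observation does not exceed the first. Its *gain* is $Y_t=(\Phi_t(x)-\Phi_t(x+\delta v))_+$. The next lemma is the pathwise form of the telescoping argument in [1].

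**Lemma A.1 (Descent accounting).** *Suppose that the current point $x$ starts at $0$ and changes only through search iterations. At every time $t\le T$ that is not the second round of such an iteration,*

$$\Phi_t(x)-\Phi_{\rm low}+\sum_{s<t}Y_s\le\Delta+2D_T+\sum_{s<T}|\tilde\Phi_s(u_s)-\Phi_s(u_s)|,$$

*where the first sum runs over completed search iterations. Under Assumption 2.2, the right-hand side is at most $2V$.*

*Proof.* Consider a search iteration at rounds $s,s+1$. Let $e_s$ be $d_s$ plus the two oracle errors at the queried points. The observed difference is within $e_s$ of $\Phi_s(x+\delta v)-\Phi_s(x)$.

An accepted step therefore raises $\Phi_s$ by at most $e_s$, and a rejected step has $Y_s\le e_s$. In both cases the new point $x'$ satisfies $\Phi_s(x')\le\Phi_s(x)-Y_s+e_s$. At any fixed point, passing from $\Phi_s$ to $\Phi_{s+1}$ adds at most $d_s$. Summing proves the claim. ∎

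**Lemma A.2 (Values control gradients).** *For all $u$ and all $s\le t$,*

$$\|\nabla\Phi_t(u)\|^2\le2(\Phi_t(u)-\Phi_{\rm low}),\qquad\|\nabla\Phi_t(u)-\nabla\Phi_s(u)\|^2\le8\sum_{k=s}^{t-1}d_k .$$

*Proof.* If $f$ has an $M$-Lipschitz gradient, a gradient step of stepsize $1/M$ shows that $\|\nabla f(u)\|^2\le2M(f(u)-\inf f)$. Apply this to $\Phi_t$ with $M=1$, and to $\Phi_t-\Phi_s$ with $M=2$. ∎

### A.2. Uniform directions in the ball

**Lemma A.3 (One-dimensional marginals).** *Let $v$ be uniform in the unit ball of $\mathbb R^p$, let $e$ be a unit vector, and let $\xi=\sqrt p\,\langle e,v\rangle$. Then, for all $y\in\mathbb R$ and $s\ge0$,*

$$\mathbb E\xi^2\le1,\qquad\mathbb P(|\xi-y|\le s)\le s,\qquad\mathbb E(-\xi)_+\ge\tfrac14 .$$

*Proof.* By isotropy, $\mathbb E\xi^2=\mathbb E\|v\|^2\le1$. The density of $\langle e,v\rangle$ on $[-1,1]$ is $\nu_p(1-s^2)^{(p-1)/2}$, where

$$\nu_1=\frac12,\qquad\nu_2=\frac2\pi,\qquad\nu_{p+2}=\frac{p+2}{p+1}\,\nu_p.$$

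Since $\frac{p+2}{p+1}\le\sqrt{(p+2)/p}$, induction gives $\nu_p\le\sqrt p/2$. The density of $\xi$ is thus at most $\frac12$, which proves the second claim. It follows that $\mathbb E|\xi|\ge\int_0^1(1-s)\,ds=\frac12$, and symmetry gives the third. ∎

**Lemma A.4 (Displacement during a search phase).** *Let $x_0$ be fixed and $x_{k+1}=x_k+\delta s_kv_k$. Suppose that $v_k$ is uniform in the unit ball and independent of $x_k$, while $s_k\in\{0,1\}$ may depend on both. Then $\mathbb E\|x_k-x_0\|^2\le4p\delta^2$ for $k\le p$.*

*Proof.* Let $M_k^2=\mathbb E\|x_k-x_0\|^2$. By Lemma A.3, $\mathbb E|\langle x_k-x_0,v_k\rangle|\le M_k/\sqrt p$. Hence

$$M_{k+1}^2\le\big(M_k+\delta/\sqrt p\big)^2+\delta^2.$$

Induction gives $M_k\le\delta(\sqrt k+k/\sqrt p)$, which is at most $2\delta\sqrt p$ for $k\le p$. ∎

## References

[1] G. Robert and G. Bianchin, *Direct search methods for online nonconvex optimization under inexact bandit feedback*, arXiv:2608.08979, 2026.

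[2] G. Robert and G. Bianchin, *A one-point direct-search method for online nonconvex optimization with zeroth-order feedback*, arXiv:2612.32196, 2026.

[3] E. Hazan, K. Singh, and C. Zhang, *Efficient regret minimization in non-convex games*, in ICML, 2017.

[4] Z. Guan, Y. Zhou, and Y. Liang, *On the hardness of online nonconvex optimization with single oracle feedback*, in ICLR, 2024.

[5] E. H. Bergou, E. Gorbunov, and P. Richtárik, *Stochastic three points method for unconstrained smooth minimization*, SIAM J. Optim., 30 (2020), pp. 2726–2749.

[6] Y. Xia and X.-T. Yuan, *On global joint lower bounds in zeroth-order nonconvex optimization*, arXiv:2610.19652, 2026.

[7] Y. Peng, Z. Tang, and W. Jia, *Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace*, arXiv:2610.27550, 2026.

[8] Y. Singer and J. Vondrák, *Information-theoretic lower bounds for convex optimization with erroneous oracles*, in NeurIPS, 2015.

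[9] C. Jin, L. T. Liu, R. Ge, and M. I. Jordan, *On the local minima of the empirical risk*, in NeurIPS, 2018.

[10] O. Besbes, Y. Gur, and A. Zeevi, *Non-stationary stochastic optimization*, Oper. Res., 63 (2015), pp. 1227–1244.

[11] A. Garivier and E. Moulines, *On upper-confidence bound policies for switching bandit problems*, in ALT, 2011.

[12] P. Auer, P. Gajane, and R. Ortner, *Adaptively tracking the best bandit arm with an unknown number of distribution changes*, in COLT, 2019.

[13] C.-Y. Wei and H. Luo, *Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach*, in COLT, 2021.

[14] T. Lykouris, V. Mirrokni, and R. Paes Leme, *Stochastic bandits robust to adversarial corruptions*, in STOC, 2018.

[15] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.
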